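# Walley's Irrelevance and Independence Determine Divisible Credal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-graphoid axioms treat irrelevance as a qualitative relation among all random variables on a space. This paper asks how much of a closed convex set of probability measures (a credal set) can be recovered from Walley's version of that relation. Variables are finite-valued, and only judgements whose cells have positive lower probability are used. Call a credal set *divisible* if every event can be split in any precise proportion, as happens when a roulette wheel is adjoined to a model. Three main results are proved. First, two divisible credal sets with the same independent pairs of events are equal. Second, if $K$ is divisible and is not a line segment, the credal sets that retain all conditional irrelevances of $K$ are exactly its constant odds-ratio neighborhoods; segments are classified separately. Third, on finite spaces, a pooling rule that commutes with functions of variables preserves irrelevance exactly when it takes the convex hull of constant odds-ratio neighborhoods of the opinions of a fixed subgroup.

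## 1 Introduction

This paper studies whether judgements of irrelevance, which contain no numbers, determine a Quasi-Bayesian model.

Quasi-Bayesian theory represents the beliefs of an individual or a group by a closed convex set of probability measures [8, 9, 12]. Following Dawid [5], Cozman [3] examined Walley's irrelevance and independence as ternary relations on the discrete random variables of a space. Both relations obey fewer laws than stochastic independence: irrelevance is not symmetric, and independence violates contraction [3, 4]. One might therefore expect them to say little about the set of measures behind them, and expect independence to say less than irrelevance.

Once the model contains a precise randomizing device (is *divisible*), neither expectation is correct. The results below concern finite-valued variables and judgements whose cells have positive lower probability.

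- Among divisible credal sets, the independent pairs of events determine the set (Theorem 1).
- If $K$ is divisible and is not a segment, an arbitrary credal set retains the conditional irrelevances of $K$ exactly when it is a constant odds-ratio neighborhood of $K$ (Theorem 3). So irrelevance fixes every lower expectation up to one common constant.
- The same method finds all credal sets that retain the independences shared by finitely many linearly independent measures with divisible hull (Theorem 2). It also finds all irrelevance-preserving pooling rules on finite spaces that commute with functions of variables (Theorem 4).

The closest earlier result is due to Chen, Rubin and Vitale [1], who proved that a nonatomic probability measure is determined by its independent events. Theorem 1 extends this to credal sets. Constant odds-ratio (density ratio) neighborhoods [6, 12] have been characterized through invariance under marginalization and updating [13], through immunity to dilation [10] and, in the form of expectiles, through elicitability [14]. Those characterizations start from a single reference measure and assume that the model depends only on distributions under it. Here the reference is a credal set, and in Theorems 1–3 such dependence is derived.

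As for pooling, Genest and Wagner [7] showed that, on spaces with at least five points, only dictatorships preserve independence within a large class of precise rules. Stewart and Ojea Quintana [11] observed that the convex hull of the opinions preserves irrelevance. Theorems 2 and 4 supply converses to that observation.

## 2 Quasi-Bayesian Theory

Fix a set $\Omega$ and a field of events. A *variable* is a measurable function with finitely many values, and a *gamble* is a real-valued variable. A *credal set* is a nonempty convex set $K$ of finitely additive probability measures that is closed under setwise convergence, and hence compact. A convex set of countably additive measures can be replaced by its closure without changing any lower expectation.

Write $\underline E_K[f]=\min_{P\in K}E_P[f]$, and call $f$ *acceptable* for $K$ if $\underline E_K[f]\ge0$. The acceptable gambles determine $K$ [12, Chapter 3]. They form a convex cone that contains the nonnegative gambles and is closed under uniform limits.

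An event is *positive* if its lower probability is positive. For a positive event $B$, the set of densities of $X$ given $B$ is denoted by $K(X|B)$. By the generalized Bayes rule, $\underline E_K[f|B]\ge\lambda$ if and only if $(f-\lambda)I_B$ is acceptable.

A triple $(X,Y,Z)$ is *positive* if $\{X=x,Y=y,Z=z\}$ is positive for all values $x$ of $X$, $y$ of $Y$ and $z$ of $Z$. A triple with constant $Z$ is called a *pair*, and a *pair of events* if $X$ and $Y$ are also binary.

**Definition 1.** *Let $(X,Y,Z)$ be positive for $K$. The triple belongs to*

- $\mathcal R(K)$ *($Y$ is irrelevant to $X$ given $Z$) if $K(X|y,z)=K(X|z)$ for all $y,z$;*
- $\mathcal N(K)$ *(independence) if both $(X,Y,Z)$ and $(Y,X,Z)$ belong to $\mathcal R(K)$;*
- $\mathcal S(K)$ *(strong independence) if each $K(X,Y|z)$ is the convex hull of the product densities that it contains.*

The first two relations are Walley's. The third is also known as independence in the selection [2]. Conditioning a mixture of products on $y$ only reweights its components, so
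$$\mathcal S(K)\subseteq\mathcal N(K)\subseteq\mathcal R(K).$$
Positivity is part of membership in each relation, so no convention about zero probabilities is needed. A positive triple is in $\mathcal R(K)$ exactly when, for all $f,y,z$,
$$f(X)I_{\{Y=y,Z=z\}}\text{ is acceptable}\iff f(X)I_{\{Z=z\}}\text{ is acceptable}.\tag{1}$$

For $1\le c<\infty$, the *constant odds-ratio neighborhood* $K^c$ is the credal set obtained by normalizing all measures $\mu$ such that $P\le\mu\le cP$ for some $P\in K$. Minimizing over $\mu$ shows that
$$f\text{ is acceptable for }K^c\iff E_P[f^+]\ge c\,E_P[f^-]\ \text{ for all }P\in K,\tag{2}$$
where $f^+$ and $f^-$ are the positive and negative parts of $f$.

**Lemma 1.** *For all credal sets, $\mathcal R(K^c)=\mathcal R(K)$ and $\bigcap_{i=1}^n\mathcal R(K_i)\subseteq\mathcal R(\operatorname{conv}\bigcup_{i=1}^nK_i)$.*

*Proof.* The sets $K$ and $K^c$ have the same positive events. The map $u(t)=t^+-ct^-$ is a bijection of the real line, and $u(fI_B)=u(f)I_B$. By (2), $f$ is acceptable for $K^c$ exactly when $u(f)$ is acceptable for $K$. So (1) holds for both sets or for neither.

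For the second claim, an event is positive, or a gamble acceptable, for the hull exactly when it is so for every $K_i$. ∎

## 3 Divisible Credal Sets

**Definition 2.** *A credal set $K$ is* divisible *if, for every event $A$ and every $\alpha\in[0,1]$, there is an event $B\subseteq A$ with $P(B)=\alpha P(A)$ for all $P\in K$.*

By Lyapunov's convexity theorem, every credal set in the linear span of finitely many nonatomic countably additive measures on a $\sigma$-field is divisible.

Divisibility is also obtained by adjoining a roulette wheel. Take any convex set of countably additive probability measures on a measurable space $\Theta$, multiply each by Lebesgue measure on $[0,1]$, and take the closure. To split an event $A$, keep from each section $A_\theta$ the initial part that has a fraction $\alpha$ of its length. So divisible credal sets may have any dimension, finite or infinite.

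Some richness assumption is unavoidable. Consider the $\varepsilon$-contamination class of a measure $P$, with $0<\varepsilon<1$. Given $B$, the probability interval of any event that splits $B$ has length $\varepsilon/((1-\varepsilon)P(B)+\varepsilon)$. Hence irrelevance holds only when $X$ or $Y$ is constant, and it reveals nothing about $P$ beyond its null events.

Divisibility permits *randomization*. Take a variable $X$ and nonnegative gambles $g_1,\dots,g_k$ with sum one. Split each cell of the partition generated by $X,g_1,\dots,g_k$ in the proportions $g_1,\dots,g_k$. This produces a variable $U$ with
$$P(X=x,U=j)=E_P[I_{\{X=x\}}\,g_j]\quad\text{for all }P\in K.\tag{3}$$
When the $g_j$ are positive constants, $U$ is said to be *drawn independently of* $X$. If also $k=2$, it is called a *coin*.

A positive triple is *unanimous* for $K$ if $X$ and $Y$ are stochastically independent given $Z$ under every $P\in K$. Such triples belong to $\mathcal S(K)$.

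**Lemma 2.** *Let $K$ be divisible, and let $L$ be a credal set such that $\mathcal R(L)$ contains the unanimous pairs of $K$. Suppose $X$ and $X'$ have the same values, all positive for $K$, and the same density under each $P\in K$. Then $L(X)=L(X')$. If $X$ is binary, the hypothesis is needed only for pairs of events.*

*Proof.* Draw a fair coin $U$ independently of $(X,X')$. Let $X''$ equal $X$ when $U=1$ and $X'$ when $U=2$. The pairs $(X,U)$, $(X',U)$ and $(X'',U)$ are unanimous. Therefore
$$L(X)=L(X|U{=}1)=L(X''|U{=}1)=L(X''|U{=}2)=L(X'|U{=}2)=L(X').\qquad∎$$

## 4 Independence of Events and Uniqueness

The next proof uses an observation from Cozman's proof of axiom A3 [3]. If $Y$ is irrelevant to $X$, a measure that minimizes the expectation of $f(X)$ also minimizes it given each value of $Y$.

**Theorem 1.** *Let $K$ and $L$ be divisible credal sets on the same space. If $\mathcal N(K)$ and $\mathcal N(L)$ contain the same pairs of events, then $K=L$. The same holds with $\mathcal R$ or $\mathcal S$ in place of $\mathcal N$.*

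*Proof.* In all three cases, the pairs of events in $\mathcal S(K)$ belong to $\mathcal R(L)$, and those in $\mathcal S(L)$ belong to $\mathcal R(K)$. By symmetry it suffices to prove $L\subseteq K$. Call an event *fair* for a credal set if every member gives it probability $1/2$.

*Events fair for $K$ are fair for $L$.* Take an event $F$ that is fair for $L$. Together with a coin drawn independently of it under $L$, it forms a pair in $\mathcal S(L)$. So $F$ and its complement are positive for $K$.

Now draw a fair coin $U$ independently of $F$ under $K$. Then $U$ is irrelevant to $F$ in $L$, so $Q(F|U=1)=Q(F|U=2)=1/2$ for all $Q\in L$. The event
$$(F\cap\{U=1\})\cup(\{U=2\}\setminus F)$$
is therefore fair for both sets. By Lemma 2, every event fair for $K$ is fair for $L$.

*Randomizations for $K$ are valid for $L$.* Suppose $B\subseteq A$ and $P(B)=\alpha P(A)$ for all $P\in K$. The claim is that $Q(B)=\alpha Q(A)$ for all $Q\in L$.

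For $\alpha=1/2$, let $H$ be half of $\Omega\setminus A$ under $K$. Both $B\cup H$ and $(A\setminus B)\cup H$ are fair, so $Q(B)=Q(A\setminus B)$. For $\alpha=k/2^m$ in $(0,1)$, split $B$ into $k$ equal parts and $A\setminus B$ into $2^m-k$ equal parts, and apply the previous case $m$ times. For any other $\alpha$, compare $B$ with its subsets, and with its supersets in $A$, that have dyadic proportions. Hence (3) also holds for all $Q\in L$.

*Comparison of lower expectations.* Take a gamble $g$ with values in $[1/3,2/3]$, and let $m_1\le m_2$ be its lower and upper expectations under $K$. It suffices to prove $\underline E_L[g]\ge m_1$.

If $m_1=m_2$, randomizing with $g-m_1+1/2$ gives a fair event. So $E_Q[g]=m_1$ for all $Q\in L$.

If $m_1<m_2$, define affine functions $\varphi,\psi$ of a real variable by
$$\varphi(m_1)=\frac{m_1}{2},\quad\psi(m_1)=\frac{1-m_1}{2},\quad\varphi(m_2)=\beta m_2,\quad\psi(m_2)=\beta(1-m_2).$$
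Choose $\beta\ne1/2$ so close to $1/2$ that the four gambles
$$\varphi(g),\qquad g-\varphi(g),\qquad\psi(g),\qquad1-g-\psi(g)$$
are strictly positive. Randomize with them, and label the resulting cells $(X,Y)=(1,1),(1,0),(0,1),(0,0)$.

Consider any measure in $K\cup L$, and let $t$ be its expectation of $g$. The event $\{X=1\}$ has probability $t$, and $X,Y$ are stochastically independent exactly when
$$\varphi(t)-t\,(\varphi(t)+\psi(t))=0.$$
This polynomial has degree two because $\varphi+\psi$ is not constant. Its roots are $m_1$ and $m_2$.

So $K(X,Y)$ is a segment whose endpoints are products, and $Y$ is irrelevant to $X$ in $L$. Let $Q\in L$ minimize $Q(X=1)$. Both numbers $Q(X=1|y)$ are at least this minimum, and their weighted average equals it. Hence $X$ and $Y$ are independent under $Q$, and $\underline E_L[g]\in\{m_1,m_2\}$. ∎

## 5 Irrelevance and Expected Gains and Losses

From now on $L$ is an arbitrary credal set. This section shows that irrelevance forces $L$ to judge a gamble only through its expected gain and its expected loss under $K$.

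For a gamble $g$, let $\widehat g$ be the function $P\mapsto E_P[g]$ on $K$, and write $\widehat A$ for $\widehat{I_A}$. Put
$$V=\{\widehat g: g\text{ a gamble}\},\qquad C=\{\widehat g: g>0\text{ everywhere}\}.$$
The convex cone $C$ contains the positive constants. If $a\in C$ and $w\in V$, then $a+\varepsilon w\in C$ for small $|\varepsilon|$. So $C$ meets every finite-dimensional subspace of $V$ in an open set.

Call a gamble *thick* if it has rational values, takes both signs, and has $\widehat A\in C$ for each of its level sets $A$. Consider the following conditions on a set $D\subseteq C\times C$.

**D1** $D$ is a convex cone, and $D\cap W^2$ is relatively closed in $(C\cap W)^2$ for every finite-dimensional subspace $W$ of $V$.

**D2** Let $a,b,e\in C$. If $(a,b)\in D$, then $(a+e,b)\in D$. If $(a,b+e)\in D$ or $(a+e,b+e)\in D$, then $(a,b)\in D$.

**D3** $D$ is neither empty nor all of $C\times C$.

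These conditions imply that, for all $a,b\in C$,
$$(sa,b)\in D\text{ for all large }s,\qquad(sa,b)\notin D\text{ for all small }s>0.\tag{4}$$
Indeed, fix any $(a_0,b_0)\in C\times C$. For large $s$, a positive multiple of $(sa,b)$ has the form $(a_0+e,b_0-e')$ with $e,e'\in C$. For small $s$, a positive multiple has the form $(a_0-e,b_0+e')$.

**Lemma 3.** *Let $K$ be divisible, and suppose $\mathcal R(L)$ contains the unanimous pairs of $K$. There is a set $D$ satisfying D1–D3 such that a thick gamble $f$ is acceptable for $L$ if and only if $(\widehat{f^+},\widehat{f^-})\in D$.*

*Proof.* Acceptability refers to $L$ throughout. A *list* is a finite family of entries $(v_j,a_j)$, where $v_j$ is a nonzero rational and $a_j\in C$. A *realization at scale $t>0$* is a gamble $\sum_jv_jI_{A_j}$, where the $A_j$ are disjoint, $\widehat{A_j}=ta_j$, and the complement of their union is positive for $K$. By (3), realizations exist at all small scales.

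By Lemma 2, two realizations at the same scale are both acceptable or both unacceptable. To change the scale, multiply a realization by $I_{\{U=1\}}$, where $U$ is a coin drawn independently of its partition. This gives a realization at any smaller scale, and by (1) it does not affect acceptability.

So it makes sense to call a list *accepted*. Acceptance is unchanged if all $v_j$ are multiplied by one positive rational, if all $a_j$ are multiplied by one positive real, or if entries with the same value are merged. A thick gamble is acceptable exactly when the list formed from its nonzero levels is accepted. (If it has no zero level, first multiply it by the indicator of a coin.)

*Acceptance is unchanged if one entry $(v,a)$ is replaced by $(\theta v,a/\theta)$, with $\theta$ a positive rational.* It suffices to treat $\theta=k/m<1$.

Suppose the original list is accepted. Realize the list in which $(v,a)$ is replaced by $m$ copies of $(v,a/k)$, carried by events $B_1,\dots,B_m$. Keeping the value $v$ on any $k$ of these events, and putting zero on the other $m-k$, gives a realization of the original list. The average of all these acceptable gambles realizes the new list, which is therefore accepted.

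Conversely, suppose the new list is accepted. Apply the implication just proved to each of its other entries. The list $(\theta v_j,a_j/\theta)_j$ is then accepted, and it is a rescaling of the original one.

Now let $D$ be the set of $(a,b)$ for which the list $(1,a),(-1,b)$ is accepted. Take $\theta=1/|v_j|$ in each entry and merge. This shows that a list with values of both signs is accepted exactly when
$$\Big(\sum_jv_j^+a_j,\ \sum_jv_j^-a_j\Big)\in D,$$
which proves the claim about thick gambles. It remains to check the three conditions.

**D2.** The first two implications follow by adding a nonnegative gamble to a realization. For the third, realize the accepted list $(1,a),(-1,b),(1,e),(-1,e)$. Exchanging the values on the last two events gives another realization. The average of the two realizes $(1,a),(-1,b)$.

**D1.** The set $D$ is closed under positive multiples. It is closed under sums because two lists can be realized on disjoint events.

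Let $(a_k,b_k)\in D$ converge to $(a,b)\in C\times C$ within a finite-dimensional subspace. For rational $s>1$, both $sa-a_k$ and $b_k-b/s$ are eventually in $C$. By D2, $(sa,b/s)\in D$, so the list $(s,a),(-1/s,b)$ is accepted. Keep the events of a realization fixed and let $s$ decrease to one. This gives $(a,b)\in D$.

**D3.** Let $A$ and $B$ be the two outcomes of a fair coin. They occur in a unanimous pair, so they are positive for $L$. The thick gamble $sI_A-I_B$ is thus acceptable for large rational $s$ and unacceptable for small rational $s>0$. ∎

**Lemma 4.** *Let $K$ be divisible. If credal sets $L$ and $L'$ accept the same thick gambles, and $L'\subseteq K^c$ for some $c$, then $L=L'$.*

*Proof.* Let $f$ have rational values. Using a variable drawn independently of $f$, replace $f$ on an event $B$ of constant probability $\varepsilon$ by a uniform choice among the values of $f$ and $\pm1$. The resulting gamble $f_\varepsilon$ is thick.

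For every rational $\delta\in(c\varepsilon,1)$, the thick gamble $\delta-I_B$ is acceptable for $L'$, and hence for $L$. So $B$ has upper probability at most $c\varepsilon$ in both sets. In both sets, therefore, $\underline E[f_\varepsilon]\to\underline E[f]$ as $\varepsilon\to0$.

It follows that one of $\underline E_L[f]$ and $\underline E_{L'}[f]$ cannot be positive while the other is negative. Subtracting rational constants from $f$ shows that they are equal. Uniform approximation extends the equality to all gambles. ∎

Conditional judgements enter through the following construction. Let $K$ be divisible and take $a,b,a',b'\in C$. For small $t>0$, randomization gives a positive triple of binary variables with two properties. Given $Z=0$, the pair $(X,Y)$ is uniform under every $P\in K$. On $Z=1$, the cells have probabilities
$$t\begin{pmatrix}a&b\\a'&b'\end{pmatrix},$$
where rows correspond to $Y$ and columns to $X=1,0$. Applying (1) to $f(X)=2X-1$ shows that, in the setting of Lemma 3,
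$$\text{if this triple is in }\mathcal R(L),\text{ then }\ (a,b)\in D\iff(a',b')\in D.\tag{5}$$

Say that $(a,b)$ and $(a',b')$ are *linked over* a credal set $K'\subseteq K$ if these matrices, evaluated on $K'$ and normalized, form the convex hull of the product densities among them. The triple then belongs to $\mathcal S(K')$. Over a single measure $P$, being linked means that $a(P)/b(P)=a'(P)/b'(P)$.

## 6 Irrelevance and Constant Odds-Ratio Neighborhoods

The next lemma shows that few convex cones depend only on ratios.

**Lemma 5.** *Let $G\subseteq(0,\infty)^n$ be an open convex cone. Let $D\subseteq G\times G$ satisfy D1–D3 with $G$ in place of $C$. Suppose membership of $(a,b)$ in $D$ depends only on $(a_1/b_1,\dots,a_n/b_n)$. Then there are a nonempty set $J$ of indices and numbers $c_i\ge1$ such that*
$$D=\{(a,b)\in G\times G: a_i\ge c_ib_i\text{ for all }i\in J\}.$$

*Proof.* Let $c_i$ be the infimum of $a_i/b_i$ on $D$, and let $J$ be the set of indices for which it is attained. Take $x\in(G\times G)\setminus D$. The main task is to show that $x$ violates one of the displayed inequalities.

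By D2 and D3, $D$ has an interior point. The segment from that point to $x$ has a last point $y=(a,b)$ in $D$. Let $\Gamma$ be the closed cone of linear functionals that vanish at $y$ and are nonnegative on $D$. A supporting hyperplane at $y$ gives a member of $\Gamma$ that is positive at the interior point, and therefore negative at $x$.

Write each $\ell\in\Gamma$ as $\sum_i\ell_i$, where $\ell_i$ depends only on the $i$th pair of coordinates. For $\lambda\in(0,\infty)^n$, let $\lambda\cdot z$ be obtained from $z$ by multiplying its $i$th pair by $\lambda_i$. This operation preserves ratios, and $G$ is open. So there are $\eta\in(0,1)$ and a neighborhood $O$ of $y$ such that
$$\lambda\cdot z\in D\quad\text{for all }z\in D\cap O\text{ and }\lambda\in[1-\eta,1+\eta]^n.$$

Taking $z=y$ gives $\ell_i(y)=0$ for every $i$. For these $\lambda$, the functional $\sum_i\lambda_i\ell_i$ thus vanishes at $y$ and is nonnegative on $D\cap O$. By convexity it is nonnegative on $D$, so it belongs to $\Gamma$. Iterate this with $\lambda_i=1$ and $\lambda_j=1-\eta$ for $j\ne i$. In the limit, $\ell_i\in\Gamma$.

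Consequently some functional $\ell_i\in\Gamma$ is negative at $x$. Since it vanishes at $y$, it has the form $(a',b')\mapsto\beta(a_i'-rb_i')$ with $r=a_i/b_i$. Since $(2a,b)\in D$, the coefficient $\beta$ is positive. Hence $r=c_i$, the index $i$ is in $J$, and $x$ violates the $i$th inequality. In particular $J$ is nonempty, by D3.

Finally, take $i\in J$ and $(a,b)\in D$ with $a_i=c_ib_i$. For small $e\in G$, D2 gives $(a-e,b-e)\in D$. So $a_i-e_i\ge c_i(b_i-e_i)$, which means $c_i\ge1$. ∎

**Theorem 2.** *Let $P_1,\dots,P_n$ be linearly independent probability measures whose convex hull is divisible. A credal set $L$ satisfies $\bigcap_i\mathcal R(\{P_i\})\subseteq\mathcal R(L)$ if and only if*
$$L=\operatorname{conv}\bigcup_{i\in J}\{P_i\}^{c_i}$$
*for a nonempty set $J$ of indices and numbers $c_i\ge1$.*

*Proof.* Sufficiency follows from Lemma 1.

For necessity, let $K$ be the hull and take $D$ from Lemma 3. By linear independence, evaluation at $P_1,\dots,P_n$ identifies $V$ with $\mathbb R^n$, and $C$ with an open convex cone in $(0,\infty)^n$. Two elements of $C\times C$ with the same ratios are linked over each $P_i$, so (5) applies to them. Lemma 5 now describes $D$. By (2), $L$ and the displayed set accept the same thick gambles. They are equal by Lemma 4. ∎

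Theorem 2 settles the case of a divisible segment $K$ with endpoints $P_1\ne P_2$, because
$$\mathcal S(K)=\mathcal N(K)=\mathcal R(K)=\mathcal R(\{P_1\})\cap\mathcal R(\{P_2\}).$$
To see this, take a triple in $\mathcal R(K)$. The density $P_i(X|z)$ is an extreme point of $K(X|z)$. It is also an average, with positive weights, of the densities $P_i(X|y,z)\in K(X|z)$, so it equals each of them. Conversely, a triple that is independent under both endpoints is in $\mathcal S(K)$.

So each endpoint of a segment retains all irrelevances of the segment, and the two endpoints can be inflated by different constants.

An example shows what changes in higher dimension. Let $P_1,P_2,P_3$ be uniform on three disjoint intervals, and let $K$ be their hull. Choose $X$ and $Y$ with the densities in Table 1. The first two densities are products and the third is their midpoint. So $X$ and $Y$ are independent in $K$, although they are dependent under the vertex $P_3$. The proof of Lemma 6 exploits this possibility of projecting a vertex into the interior of a segment.

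| $X$ | $Y$ | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|---|
| 1 | 1 | 0.08 | 0.48 | 0.28 |
| 1 | 0 | 0.12 | 0.12 | 0.12 |
| 0 | 1 | 0.32 | 0.32 | 0.32 |
| 0 | 0 | 0.48 | 0.08 | 0.28 |

**Table 1.** An independence of a triangle that fails at one vertex.

**Lemma 6.** *Let $K$ be a credal set of affine dimension at least two, possibly infinite. Let $D\subseteq C\times C$ satisfy D1–D3. Suppose that any two elements linked over $K$ are both in $D$ or both outside it. Then, for some $c\ge1$,*
$$D=\{(a,b)\in C\times C: a\ge cb\text{ on }K\}.$$

*Proof.* For $s>0$ and $b\in C$, the elements $(sb,b)$ and $(s,1)$ are linked, since all their matrices have rank one. By D1, D2 and (4), there is a number $c>0$ such that
$$(sb,b)\in D\iff s\ge c.\tag{6}$$

*Restriction to planes.* Let $W$ be spanned by linearly independent functions $b_0\in C$ and $w\in V$. Let $P_1$ minimize and $P_2$ maximize $w/b_0$ on $K$. Evaluation at $P_1,P_2$ identifies $W$ with $\mathbb R^2$. On $W$, evaluation at any $P\in K$ is a nonnegative combination of these two evaluations.

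So the normalized values on $K$ of a matrix with entries in $C\cap W$ form the segment between its normalized values at $P_1$ and $P_2$. Two elements of $(C\cap W)^2$ with the same ratios at $P_1$ and $P_2$ are therefore linked. By (4), $D\cap W^2$ satisfies D3, and it inherits D1 and D2. Lemma 5 gives a nonempty $J\subseteq\{1,2\}$ and numbers $c_i\ge1$, depending on $W$, such that for $a,b\in C\cap W$,
$$(a,b)\in D\iff a(P_i)\ge c_i\,b(P_i)\text{ for all }i\in J.\tag{7}$$

By (6), $\max_{i\in J}c_i=c$, so $c\ge1$. Any two members of $C$ lie in such a plane. Hence $a\ge cb$ on $K$ implies $(a,b)\in D$.

*The tangent cone.* Define
$$T=\{w\in V:(c+\varepsilon w,1)\in D\text{ for all small }\varepsilon>0\},\qquad h(w)=\sup\{\lambda:w-\lambda\in T\}.$$
By (6), $h$ maps each constant to itself. For nonconstant $w$, apply (7) with $b_0=1$, and let $J^*=\{i\in J:c_i=c\}$. This set is nonempty, and
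$$h(w)=\min_{i\in J^*}w(P_i),\qquad h(-w)=\min_{i\in J^*}\big(-w(P_i)\big).$$
Consequently, for every $w\in V$,
$$h(w)\in\{\min w,\max w\},\qquad\text{and}\qquad h(w)>\min w\ \text{ implies }\ h(-w)=-h(w).\tag{8}$$
Since $T$ is a convex cone, $h$ is superadditive and positively homogeneous.

The claim is that $h(w)=\min w$ for all $w$. Suppose otherwise. After subtracting a constant, there is a $w$ with $h(w)=h(-w)=0$ and $\min w<0$. Superadditivity gives $h(v+sw)=h(v)$ for all $v\in V$ and all real $s$. For large $s$ this number exceeds $\min(v+sw)$. By (8),
$$h(-v)=h(-v-sw)=-h(v+sw)=-h(v).$$
Thus $h$ is linear.

The space $V$ has dimension at least three, so the kernel of $h$ contains two linearly independent functions. Some combination of them takes the values $1$ and $-1$ at two points of $K$. Its value under $h$ is zero, which is neither its minimum nor its maximum. This contradicts (8) and proves the claim.

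*The reverse inclusion.* Let $(a,b)\in D$. For every large constant $s$, the function $s-b$ is in $C$, and $(c(s-b),s-b)\in D$ by (6). Adding the two elements and dividing by $s$ gives
$$\Big(c+\frac{a-cb}{s},\,1\Big)\in D.$$
So $a-cb\in T$, and $\min(a-cb)=h(a-cb)\ge0$. ∎

**Theorem 3.** *Let $K$ be a divisible credal set whose affine dimension is not one. For any credal set $L$ on the same space, the following are equivalent:*

1. $\mathcal R(K)\subseteq\mathcal R(L)$;
2. $\mathcal N(K)\subseteq\mathcal N(L)$;
3. $\mathcal S(K)\subseteq\mathcal R(L)$;
4. $L=K^c$ *for some $c\ge1$.*

*When they hold, the first two inclusions are equalities.*

*Proof.* The first statement implies the second, and the second implies the third. By Lemma 1, the fourth implies the first two with equality.

Assume the third. If $K$ is a single measure, apply Theorem 2 with $n=1$. Otherwise take $D$ from Lemma 3. By (5), it satisfies the hypothesis of Lemma 6. So, by (2), $L$ and $K^c$ accept the same thick gambles for some $c\ge1$. Lemma 4 gives $L=K^c$. ∎

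In particular, such a $K$ is the smallest credal set that satisfies its own independence judgements. Every smaller credal set violates at least one of them.

## 7 Irrelevance and Pooling on Finite Spaces

The preceding lemmas also give a result whose statement does not involve divisibility. A *pooling rule* $\Phi$ for $n$ agents assigns, to each finite set $\Theta$ and any credal sets $K_1,\dots,K_n$ on $\Theta$, a credal set on $\Theta$. The rule *commutes with functions* if
$$\Phi(gK_1,\dots,gK_n)=g\,\Phi(K_1,\dots,K_n)$$
for every map $g$ between finite sets, where $gK$ is the set of image measures. The rule *preserves irrelevance* if $\bigcap_i\mathcal R(K_i)\subseteq\mathcal R(\Phi(K_1,\dots,K_n))$ always holds. It *preserves independence* if the same holds for $\mathcal N$.

**Theorem 4.** *A pooling rule that commutes with functions preserves irrelevance if and only if it preserves independence. This happens if and only if there are a nonempty set $J$ of agents and numbers $c_i\ge1$ such that, on every finite set and for all opinions,*
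$$\Phi(K_1,\dots,K_n)=\operatorname{conv}\bigcup_{i\in J}K_i^{c_i}.$$

*Proof.* The displayed rules commute with functions by (2), and preserve irrelevance by Lemma 1. Any rule that preserves irrelevance preserves independence. So assume that $\Phi$ preserves independence, and fix $K_1,\dots,K_n$ on $\Theta$.

*An enlarged space.* Let
$$\Omega=\{1,\dots,n\}\times\{1,2,3\}\times\Theta\times[0,1].$$
Let $K_i'$ consist of the products of three factors: the point mass at $i$, any density on $\{1,2,3\}\times\Theta$ whose second marginal is in $K_i$, and Lebesgue measure. Each $K_i'$ has dimension at least two, and the convex hull $K$ of their union is divisible.

The sets $\Phi(K_1'(X),\dots,K_n'(X))$, for the variables $X$ on $\Omega$, are compatible because $\Phi$ commutes with functions. Their lower expectations define one functional on all gambles. It is superadditive, positively homogeneous and bounded below by the minimum. By the lower envelope theorem [12, Chapter 3], it comes from a credal set $L$ that has these sets as marginals.

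Applying the hypothesis on the range of each triple gives
$$\bigcap_i\mathcal S(K_i')\subseteq\mathcal R(L).$$
So Lemma 3 provides a set $D$. By (5), two elements linked over every $K_i'$ are both in $D$ or both outside it.

*Separation of the agents.* The $K_i'$ are concentrated on disjoint events. Hence $V=\prod_iV_i$ and $C=\prod_iC_i$, where $V_i$ and $C_i$ are the space and cone of $K_i'$. Since $(a_i,b_i)$ is linked to each of its positive multiples, $D$ is invariant under separate rescaling of its $n$ blocks.

Let $D_i$ be the projection of $D$ on $C_i\times C_i$. Then $D=\prod_iD_i$. Indeed, given $x_i\in D_i$, choose for each $i$ a member of $D$ with $i$th block $x_i$, and multiply its other blocks by $\varepsilon$. The sum of these $n$ members tends to $(x_1,\dots,x_n)$ as $\varepsilon\to0$, and D1 applies.

Each $D_i$ inherits D1 and invariance under linking over $K_i'$, by holding the other blocks fixed. It inherits D2 by taking the other blocks of $e$ sufficiently small. Let $J=\{i:D_i\ne C_i\times C_i\}$, which is nonempty by D3. Lemma 6 describes $D_i$ for each $i\in J$, with some constant $c_i\ge1$. Lemma 4 then gives
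$$L=\operatorname{conv}\bigcup_{i\in J}(K_i')^{c_i}.$$
The marginal on $\Theta$ is the required formula.

*The constants are fixed.* Consider the variable that records the first coordinate and whether the last coordinate is at most $1/2$. Its credal sets under the $K_i'$ do not depend on $\Theta$ or on the opinions, so neither does its credal set under $L$. The upper probability of its value $(i,\text{yes})$ is $c_i/(1+c_i)$ for $i\in J$, and zero otherwise. This determines $J$ and the $c_i$. ∎

If such a rule also satisfies $\Phi(K,\dots,K)=K$, then every $c_i$ equals one, as a fair coin shows. If in addition it treats the agents symmetrically, then $J$ contains all of them, and $\Phi$ is the convex hull advocated by Levi [9].

For $n=1$, Theorem 4 classifies the transformations of a single credal set that commute with functions and preserve independence. They are exactly the maps $K\mapsto K^c$.

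## 8 Conclusion

Walley's relations lack some of the semi-graphoid axioms, but for divisible credal sets they lose no information. The independent pairs of events determine such a set among divisible sets. They therefore determine its conditional judgements and the direction of each of its asymmetric irrelevances.

Against arbitrary credal sets, and apart from segments, the conditional relation leaves exactly one number undetermined. Expression (2) gives this number a behavioral meaning: it is a common factor by which losses are weighted more heavily than gains. The same factors, together with the choice of a subgroup, are the only freedom available to the pooling rules of Theorem 4.

These are uniqueness results. They do not provide axioms under which an abstract ternary relation comes from a divisible credal set. They do show that any such axioms would yield a unique divisible representation, so irrelevance is expressive enough to be the only primitive for this class of Quasi-Bayesian models.
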